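# On the dependence of Levitin-Polyak α-well-posedness on the gauge α for monotone mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levitin-Polyak (LP) $\alpha$-well-posedness of a generalized mixed variational inequality is defined by means of a *gauge*, that is, a nonnegative continuous functional $\alpha$ which is positively homogeneous of some degree $p>1$. We study how this notion depends on $\alpha$, for problems governed by everywhere defined maximal monotone mappings on a real reflexive Banach space. In dimension at least two, LP $\alpha$-well-posedness implies LP $\beta$-well-posedness for all such problems if and only if $\beta\le\alpha$. Thus no two gauges give the same notion, even in the plane. If only feasible approximating sequences are admitted and $\beta$ is convex of degree $q$, the implication holds if and only if either $\beta^{1/q}\le C\alpha^{1/p}$ for some $C$, or the convex envelope of $\alpha^{1/p}$ is coercive along weakly null sequences. The gauges with the latter property are exactly those for which $\alpha$-well-posedness with feasible sequences is equivalent to well-posedness of the associated inclusion problem. Conditions for LP $\alpha$-well-posedness are also given.

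2020 *Mathematics Subject Classification.* 49J40, 49K40, 47H05, 90C33.

*Key words and phrases.* Generalized mixed variational inequality, Levitin-Polyak well-posedness, gauge, inclusion problem, maximal monotone mapping.

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [20] when it has exactly one minimizer and all minimizing sequences converge to it. For constrained problems, Levitin and Polyak [13] required convergence also of minimizing sequences that only approach the constraint set, such as those produced by penalty methods. This is known as LP well-posedness.

Lucchetti and Patrone [16] carried Tykhonov's notion over to variational inequalities. Lignola and Morgan [15] later allowed an additional error $\frac\alpha2\|x-y\|^2$ in the approximate inequality, which corresponds to Fukushima's regularized gap function [8], and called the resulting notion $\alpha$-well-posedness; see also [5]. In 2008, Fang, Huang and Yao [7] studied it for mixed variational inequalities in Hilbert spaces and related it to inclusion and fixed point problems. Ceng and Yao [4] treated set-valued mappings. LP versions were developed by Hu and Fang [11] in $\mathbf R^n$, by Li and Xia [14] in Banach spaces, and more recently by Dey and Reich [6] for split problems. Different classes of approximating sequences for a given inequality are compared in [9, 12].

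In 2016, Ceng, Xia and Yao [3] replaced the quadratic error by an arbitrary continuous functional $\alpha\ge0$ with $\alpha(tz)=t^p\alpha(z)$, where $p>1$. They observed that LP $\alpha$-well-posedness implies LP $\beta$-well-posedness when $\beta\le\alpha$. Their results on inclusion and fixed point problems involve three choices of $\alpha$, namely $0$, $\frac12\|z\|^2$ and $\frac1\lambda\|z\|^2$. This raises a question which, to our knowledge, has not been considered: *how many different notions does the definition produce, and which of them imply which?* One might expect very few, since the usual rescaling of the test point makes an error of degree $p>1$ vanish.

We answer the question for monotone problems. In Section 3 we show that in dimension at least two the implications noted in [3] are the only ones. The examples are classical variational inequalities on a half-line, with a real-analytic gradient mapping. In Section 4 we admit feasible sequences only and assume that $\beta$ is convex. The answer is then different: gauges are compared up to constants and powers, except that all gauges with a weak coercivity property give one notion, the well-posedness of the inclusion problem. Section 5 gives a growth condition, with a sharp exponent, for passing from the inclusion problem to LP $\alpha$-well-posedness when the convex term is continuous at the solution. It also gives an algebraic criterion for monotone linear complementarity problems and gauges that vanish only at the origin.

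## 2. Preliminaries

Let $X$ be a real reflexive Banach space with dual $X^*$ and closed unit ball $B$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A *monotone problem* is a triple $P=(F,\phi,K)$ in which

- $K\subset X$ is closed and convex;
- $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, and $K\cap\operatorname{dom}\phi\ne\emptyset$;
- $F:X\to2^{X^*}$ is maximal monotone and $F(x)\neq\emptyset$ for all $x$.

Such an $F$ is locally bounded and convex-valued, and $x_n\to x$, $u_n\rightharpoonup u$, $u_n\in F(x_n)$ imply $u\in F(x)$. The last property is the form in which weak closedness is used in [3]. No result of [3] is needed below.

For $x\in\operatorname{dom}\phi$ and $u\in F(x)$ put
$$h_{x,u}(y)=\langle u,x-y\rangle+\phi(x)-\phi(y),\qquad y\in X.$$
This function is concave and vanishes at $x$. A *solution* of $P$ is a point $x\in K\cap\operatorname{dom}\phi$ such that $h_{x,u}\le0$ on $K$ for some $u\in F(x)$. Equivalently, $x$ solves the inclusion problem
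$$\mathrm{IP}(T):\quad 0\in T(x),\qquad\text{where } T=F+\partial(\phi+\delta_K)$$
and $\delta_K$ is the indicator function of $K$.

**Proposition 2.1** (see [18, 19, 21]).

(i) *A monotone mapping is locally bounded at interior points of its domain.*

(ii) *The subdifferential of a proper, convex, lower semicontinuous functional is maximal monotone.*

(iii) *The sum of two maximal monotone mappings is maximal monotone if the domain of one meets the interior of the domain of the other.*

(iv) *A maximal monotone mapping with bounded domain is onto $X^*$.*

In particular, $T$ is maximal monotone.

**Definition 2.2.** A *gauge of degree* $p>1$ is a continuous functional $\alpha:X\to[0,+\infty)$ such that $\alpha(tz)=t^p\alpha(z)$ for all $t\ge0$ and $z\in X$. We put
$$N_\alpha=\alpha^{1/p},\qquad A_\alpha=\{a\in X^*:\langle a,z\rangle\le N_\alpha(z)\ \ \forall z\in X\},\qquad \sigma_\alpha(z)=\max_{a\in A_\alpha}\langle a,z\rangle .$$

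Continuity at $0$ gives $N_\alpha\le C\|\cdot\|$. Hence $A_\alpha$ is bounded, closed and convex, and it contains $0$. The functional $\sigma_\alpha$ is nonnegative, continuous and sublinear, and it is the greatest convex minorant of $N_\alpha$. Moreover,
$$\partial\sigma_\alpha(z)=\{a\in A_\alpha:\langle a,z\rangle=\sigma_\alpha(z)\}.$$
If $\alpha$ is convex, then $N_\alpha$ is the Minkowski functional of the convex set $\{\alpha\le1\}$, so $\sigma_\alpha=N_\alpha$.

**Definition 2.3** (see [3]). A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP $\alpha$-approximating* for $P$ if there are $w_n\to0$, $0<\epsilon_n\to0$ and $u_n\in F(x_n)$ such that $x_n+w_n\in K$ and
$$h_n(y):=h_{x_n,u_n}(y)\le\alpha(x_n-y)+\epsilon_n,\qquad\forall y\in K .$$
It is *$\alpha$-approximating* if, in addition, $\{x_n\}\subset K$.

**Definition 2.4** (see [3]). $P$ is *strongly (resp. weakly) LP $\alpha$-well-posed* if it has a unique solution and every LP $\alpha$-approximating sequence converges strongly (resp. weakly) to it. It is so *in the generalized sense* if solutions exist and every such sequence has a subsequence converging strongly (resp. weakly) to a solution. When the letters LP are omitted, only $\alpha$-approximating sequences are considered.

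**Definition 2.5.** A sequence $\{x_n\}$ is *approximating for* $\mathrm{IP}(T)$ if there are $v_n\in T(x_n)$ with $v_n\to0$. The problem $\mathrm{IP}(T)$ is *strongly (resp. weakly) well-posed* if $T$ has a unique zero and all such sequences converge strongly (resp. weakly) to it. We call $\{x_n\}$ a *Minty sequence* if there are $0<\lambda_n\to0$ such that
$$\langle v,x_n-y\rangle\le\lambda_n(1+\|x_n-y\|),\qquad\forall (y,v)\in Gr(T). \tag{2.1}$$

Since $\operatorname{dom}T\subset K$, the inclusion problem has no separate LP version. The next lemma is a quantitative form of the rescaling argument used in [3, 7].

**Lemma 2.6.** *Let $\alpha$ be a gauge of degree $p$, and let $x\in K\cap\operatorname{dom}\phi$, $u\in F(x)$ and $\epsilon>0$. If $h_{x,u}(y)\le\alpha(x-y)+\epsilon$ for all $y\in K$, then*
$$h_{x,u}(y)\le2\epsilon+2\epsilon^{1-1/p}N_\alpha(x-y),\qquad\forall y\in K. \tag{2.2}$$
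*Moreover, for every $\lambda>0$,*
$$\lambda N_\alpha\le\alpha+\lambda^{p/(p-1)}. \tag{2.3}$$

*Proof.* If $N_\alpha(x-y)\le\epsilon^{1/p}$, then $h_{x,u}(y)\le2\epsilon$. Otherwise put $t=\epsilon^{1/p}/N_\alpha(x-y)\in(0,1)$. By concavity,
$$t\,h_{x,u}(y)\le h_{x,u}(x+t(y-x))\le2\epsilon,$$
which gives (2.2). For (2.3), distinguish the cases $N_\alpha\le\lambda^{1/(p-1)}$ and $N_\alpha>\lambda^{1/(p-1)}$. □

**Lemma 2.7.** *Let $P$ be a monotone problem and $\alpha$ a gauge.*

(i) *If $T(x_n)\cap\lambda_nA_\alpha\ne\emptyset$ for some $0<\lambda_n\to0$, then $\{x_n\}$ is $\alpha$-approximating. The converse holds if $K=X$ and $\phi=0$.*

(ii) *All $\alpha$-approximating sequences, and all approximating sequences for $\mathrm{IP}(T)$, are Minty sequences.*

(iii) *The weak limit of any subsequence of a Minty sequence is a zero of $T$.*

*Proof.* (i) Write $a_n\in T(x_n)\cap\lambda_nA_\alpha$ as the sum of $u_n\in F(x_n)$ and a subgradient of $\phi+\delta_K$ at $x_n$. Then
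$$h_n(y)\le\langle a_n,x_n-y\rangle\le\lambda_nN_\alpha(x_n-y),\qquad\forall y\in K,$$
and (2.3) applies. Conversely, if $K=X$ and $\phi=0$, then (2.2) and homogeneity give $u_n\in2\epsilon_n^{1-1/p}A_\alpha$.

(ii) Let $\{x_n\}$ be $\alpha$-approximating and let $v=v_1+v_2$, where $v_1\in F(y)$ and $v_2\in\partial(\phi+\delta_K)(y)$. Since $x_n\in K$,
$$\langle v,x_n-y\rangle\le\langle v_1,x_n-y\rangle+\phi(x_n)-\phi(y)\le h_n(y),$$
and (2.2) yields (2.1). For the inclusion problem, (2.1) follows from the monotonicity of $T$.

(iii) Such a limit $\bar x$ satisfies $\langle v,y-\bar x\rangle\ge0$ for all $(y,v)\in Gr(T)$, and $T$ is maximal monotone. □

## 3. Comparison of Gauges for Levitin-Polyak Well-Posedness

In this section we show that LP $\alpha$-well-posedness determines $\alpha$. Lemma 2.6 fails at infeasible points, because a small violation of the constraint, multiplied by a large value of $F$, can lower $h_{x,u}$ on $K$ by a fixed amount. We construct a problem in which this amount is prescribed exactly.

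**Proposition 3.1.** *Let $\dim X\ge2$, $z\in X\setminus\{0\}$, $g>0$ and $M>0$, and put $K=\{sz:s\ge0\}$. There is a real-analytic convex function $f$ of two continuous linear coordinates on $X$ such that $P=(\nabla f,0,K)$ has the unique solution $0$, and the following hold for every gauge $\gamma$.*

(i) *If $gt-M>\gamma(tz)$ for some $t>0$, then $P$ is strongly LP $\gamma$-well-posed.*

(ii) *Otherwise $P$ has an LP $\gamma$-approximating sequence with $\|x_m\|\to\infty$.*

*Proof.* Choose $z'\in X$ and $\xi_1,\xi_2\in X^*$ biorthogonal to $z,z'$. Put
$$r_0=M+1,\qquad c=\frac{e^{-r_0}}{M},\qquad \nu(r)=\frac{r}{1+ce^r},\qquad g_n=\frac{gn}{n+1}.$$
The inequality $r\le M+e^{r-r_0}$ shows that $\nu\le M$ on $\mathbf R$, with equality at $r_0$. Define
$$f(x)=\log\sum_{n=1}^\infty e^{g_ns-n^2}\,(c+e^{-n\omega}),\qquad s=\langle\xi_1,x\rangle,\quad\omega=\langle\xi_2,x\rangle .$$
The series converges locally uniformly for complex $(s,\omega)$, so $f$ is real-analytic in $(s,\omega)$. It is convex, being the logarithm of a sum of exponentials of affine functions.

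Let $\pi_n=\pi_n(s,\omega)$ be the $n$th term of the series divided by its sum. Then $\nabla f(x)=a\xi_1-k\xi_2$, where
$$a=\sum_n\pi_ng_n\in[g/2,g],\qquad k\omega=\sum_n\pi_n\nu(n\omega)\le M. \tag{3.1}$$
For fixed $n$ and $|\omega|\le1$ we have
$$\pi_n\le\pi_n/\pi_{n+1}\le C_ne^{-(g_{n+1}-g_n)s}.$$
Hence $a\to g$ as $s\to+\infty$, uniformly for $|\omega|\le1$. The points of $K$ are $y=(s-t)z$ with $t\le s$, and for them
$$h_{x,\nabla f(x)}(y)=at-k\omega,\qquad x-y=tz+(x-sz). \tag{3.2}$$
For $x\in K$ we have $\omega=0$, so (3.2) shows that $0$ is the only solution.

Let $p$ be the degree of $\gamma$. A subscript $m$ on $s,\omega,a,k$ denotes the value at $x_m$.

(i) Let $\{x_m\}$ be LP $\gamma$-approximating. Since $d(x_m,K)\to0$, we have $x_m-s_mz\to0$, $\omega_m\to0$ and $\liminf s_m\ge0$. Suppose that $x_m\not\to0$. Along a subsequence, $s_m\to\bar s\in(0,+\infty]$, and (3.2) gives
$$\limsup_{m\to\infty}\,(a_mt-k_m\omega_m)\le\gamma(tz),\qquad\forall t\in(0,\bar s).$$
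If $\bar s=+\infty$, then (3.1) and $a_m\to g$ yield $gt-M\le\gamma(tz)$ for all $t>0$, contrary to the hypothesis. If $\bar s<+\infty$, then $\{k_m\}$ is bounded, and $gt/2\le t^p\gamma(z)$ for all small $t>0$. This is impossible since $p>1$. Thus $x_m\to0$.

(ii) Now $gt-M\le\gamma(tz)$ for all $t>0$, so $\gamma(z)>0$. Put
$$s_m=\frac{2m(m+1)^2}{g},\qquad\omega_m=\frac{r_0}m,\qquad x_m=s_mz+\omega_mz'.$$
Then $\|x_m\|\to\infty$ and $d(x_m,K)\to0$. The function $E(\tau)=gs_m\tau/(\tau+1)-\tau^2$ satisfies $E'(m)=0$ and $E''\le-2$ on $(0,\infty)$. Hence $E(n)\le E(m)-(n-m)^2$, and so
$$\pi_n(s_m,\omega_m)\le(1+1/c)\,e^{-(n-m)^2}.$$
Since $0\le\nu\le M$ on $[0,\infty)$, dominated convergence gives
$$0\le\kappa_m:=M-k_m\omega_m\le(1+1/c)\sum_{j>-m}e^{-j^2}\Big(M-\nu\big(r_0+\tfrac{jr_0}m\big)\Big)\to0 .$$

Let $y=(s_m-t)z\in K$. By (3.2),
$$h_m(y)\le g\max\{t,0\}-M+\kappa_m,$$
which is at most $\kappa_m$ when $t\le M/g$. For $t>M/g$,
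$$\gamma(x_m-y)=t^p\gamma\Big(z+\frac{\omega_m}tz'\Big)\ge\theta_m\gamma(tz),\qquad\text{where }\ \theta_m=\min_{0\le\tau\le g\omega_m/M}\frac{\gamma(z+\tau z')}{\gamma(z)} .$$
Here $\theta_m\le1$ and $\theta_m\to1$. Fix $t_0>0$ such that $\gamma(tz)\ge2gt$ for $t\ge t_0$. Once $\theta_m\ge1/2$, the quantity $gt-M-\theta_m\gamma(tz)$ is negative for $t\ge t_0$, and it is at most $(1-\theta_m)\gamma(t_0z)$ for $0<t\le t_0$. Consequently, for large $m$,
$$h_m(y)\le\gamma(x_m-y)+\kappa_m+(1-\theta_m)\gamma(t_0z),\qquad\forall y\in K.$$
After discarding finitely many terms, $\{x_m\}$ is LP $\gamma$-approximating. □

**Theorem 3.2.** *Let $\dim X\ge2$, and let $\alpha$ and $\beta$ be gauges, possibly of different degrees. Fix any of the four senses of LP well-posedness in Definition 2.4. Then the following statements are equivalent:*

(i) *every LP $\alpha$-well-posed monotone problem in $X$ is LP $\beta$-well-posed;*

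(ii) *$\beta(z)\le\alpha(z)$ for all $z\in X$.*

*If* (ii) *fails, then a problem of the form described in Proposition 3.1 is strongly LP $\alpha$-well-posed and has an LP $\beta$-approximating sequence tending to infinity in norm.*

*Proof.* If (ii) holds, every LP $\beta$-approximating sequence is LP $\alpha$-approximating, which gives (i).

Suppose that $\beta(z)>\alpha(z)$ for some $z$, and let $q$ be the degree of $\beta$. Apply Proposition 3.1 with $g=q\beta(z)$ and $M=(q-1)\beta(z)$. Since $t^q\ge qt-(q-1)$, we have $gt-M\le\beta(tz)$ for all $t>0$. On the other hand, at $t=1$ we have $g-M=\beta(z)>\alpha(z)$. So part (i) of that proposition applies to $\alpha$, and part (ii) applies to $\beta$. A sequence tending to infinity in norm has no weakly convergent subsequence, so LP $\beta$-well-posedness fails in all four senses. □

**Remark 3.3.** The implication (ii) $\Rightarrow$ (i) is the observation made in [3, Definitions 3.2 and 3.3]. By the converse, the notions attached to $c\|z\|^p$ become strictly stronger as $c$ increases, and those attached to different exponents are incomparable. In the examples, $\phi=0$ and $F$ is single-valued and continuous from the weak to the norm topology. Theorem 3.2 therefore also holds in the class considered in [3], and for classical variational inequalities in $\mathbf R^2$ with smooth monotone mappings.

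## 4. Feasible Sequences and Links with Well-Posedness of Inclusion Problems

In this section we compare gauges when only feasible sequences are admitted. The answer involves the following property.

**Definition 4.1.** A gauge $\alpha$ is *essentially coercive* if $z_n\rightharpoonup0$ and $\sigma_\alpha(z_n)\to0$ imply $z_n\to0$.

Every gauge on a finite-dimensional space is essentially coercive. More generally, so is every gauge that satisfies a Gårding-type inequality
$$\|z\|\le C\sigma_\alpha(z)+\sum_{i=1}^k|\langle\xi_i,z\rangle|,\qquad \xi_1,\dots,\xi_k\in X^*.$$

**Proposition 4.2.** *Let $\alpha$ be essentially coercive and let $P$ be a monotone problem with a unique solution $x^*$. Assume that every sequence $\{x_n'\}$ with $T(x_n')\cap\lambda_n'A_\alpha\ne\emptyset$ for some $0<\lambda_n'\to0$ converges strongly (resp. weakly) to $x^*$. Then every Minty sequence converges strongly (resp. weakly) to $x^*$.*

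*Proof.* After a translation we may assume $x^*=0$. Write $\sigma=\sigma_\alpha$.

*Step 1.* We claim that there is no sequence with $\|y_n\|\to\infty$ such that $d_n=y_n/\|y_n\|$ satisfies both of the following:

- $\limsup_n\langle v,d_n\rangle\le0$ for every $v$ in the range of $T$;
- $\sigma(d_n)\to0$ or $\sigma(-d_n)\to0$.

Otherwise, a subsequence of $\{d_n\}$ converges weakly to some $d$, and $d\ne0$ by essential coercivity. For $(y,v)\in Gr(T)$ we have $\langle v,d\rangle\le0$. We also have $\langle v,y\rangle\ge0$, because $0\in T(0)$. Thus $\langle v,y-d\rangle\ge0$, and maximality gives $0\in T(d)$. This contradicts uniqueness.

*Step 2.* We claim that for all $x\in X$ and $\lambda>0$ there exist $x'$ and $a$ such that
$$a\in T(x')\cap\lambda A_\alpha,\qquad\langle a,x-x'\rangle=\lambda\sigma(x-x'). \tag{4.1}$$
Put $\theta(y)=\lambda\sigma(x-y)$. Since $\partial\theta(y)=-\lambda\partial\sigma(x-y)$, it suffices to find a zero of $T+\partial\theta$.

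By Proposition 2.1, for each $m\in\mathbf N$ the mapping $T+\partial\theta+\partial\delta_{mB}$ is maximal monotone and has a zero $y_m$. If $\|y_m\|<m$ for some $m$, we are done. Suppose that $\|y_m\|=m$ for all $m$. There is $v_m\in T(y_m)$ with $-v_m\in\partial(\theta+\delta_{mB})(y_m)$. Hence, for $(y,v)\in Gr(T)$ and $m\ge\|y\|$,
$$\langle v,y_m-y\rangle\le\langle v_m,y_m-y\rangle\le\theta(y)-\theta(y_m).$$
Since $\theta\ge0$, the sequence $\langle v,y_m\rangle$ is bounded above. Taking $(y,v)=(0,0)$ gives $\theta(y_m)\le\theta(0)$, so
$$\sigma(-y_m)\le\sigma(x-y_m)+\sigma(-x)$$
is bounded. This contradicts Step 1.

*Step 3.* Let $\{x_n\}$ satisfy (2.1). Apply Step 2 with $x=x_n$ and $\lambda=\sqrt{\lambda_n}$ to obtain $x_n'$ and $a_n$. By hypothesis, $\{x_n'\}$ converges strongly (resp. weakly) to $0$, so it is bounded. Taking $(y,v)=(x_n',a_n)$ in (2.1) and using (4.1), we get
$$\sigma(x_n-x_n')\le\sqrt{\lambda_n}\,(1+\|x_n-x_n'\|). \tag{4.2}$$

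Suppose that $\|x_n\|\to\infty$ along a subsequence. Along it, (4.2) gives $\sigma(x_n)/\|x_n\|\to0$, and (2.1) gives $\limsup\langle v,x_n\rangle/\|x_n\|\le0$ for all $v$ in the range of $T$. This contradicts Step 1.

So $\{x_n\}$ is bounded, and $x_n\rightharpoonup0$ by Lemma 2.7(iii). This settles the weak case. Moreover, $x_n-x_n'\rightharpoonup0$, and $\sigma(x_n-x_n')\to0$ by (4.2). Essential coercivity yields $x_n-x_n'\to0$. In the strong case it follows that $x_n\to0$. □

The next construction uses a supremum of affine functions along a weakly null sequence. This device is familiar from the work of Borwein and Fabian [2] on Gateaux and Fréchet differentiability. We also use the Bessaga-Pełczyński selection principle [1]: every normalized weakly null sequence has a subsequence that is a Schauder basis of its closed linear span.

**Proposition 4.3.** *Let $\alpha$ and $\beta$ be gauges. Suppose that $\alpha$ is not essentially coercive and that $A_\beta\not\subset CA_\alpha$ for every $C>0$. Then there is a continuous convex function $f:X\to\mathbf R$ such that $P=(\partial f,0,X)$ is strongly $\alpha$-well-posed and has a $\beta$-approximating sequence with $\|x_k\|\to\infty$.*

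*Proof.* Write $\sigma=\sigma_\alpha$. There are unit vectors $e_j\rightharpoonup0$ with $\sigma(e_j)\to0$. Choose $u_n\in n^{-1}A_\beta\setminus A_\alpha$, and note that $u_n\to0$. By separation and scaling, there are $y_n$ with
$$\|y_n\|\le1/n,\qquad\langle u_n,y_n\rangle>\sigma(y_n).$$
Put $z_n=y_n+ne_{j(n)}$, where $j(n)\ge n$ is so large that
$$\langle u_n,z_n\rangle>\sigma(z_n)\qquad\text{and}\qquad|\langle u_k,ne_{j(n)}\rangle|\le1/n\ \text{ for }k\le n.$$
Then $\|z_n\|\to\infty$ and $z_n/\|z_n\|\rightharpoonup0$, and
$$\lim_{n\to\infty}\langle u_k,z_n\rangle=0\quad\text{for each }k. \tag{4.3}$$
Passing to a subsequence of the pairs $(u_n,z_n)$, we may assume that $\{z_n\}$ is a basic sequence. We still have $u_n\in\lambda_nA_\beta$ with $0<\lambda_n\to0$.

Choose $c_n$ with $0\le\sigma(z_n)<c_n<\langle u_n,z_n\rangle$, and define on $X^*$
$$G_0(u)=\max\Big\{0,\ \sup_n\big(\langle u,z_n\rangle-c_n\big)\Big\},\qquad G(u)=G_0(u)+\tfrac12\|u\|^2 .$$
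These functionals are convex and lower semicontinuous, and they vanish at $0$. Let $f$ be the Fenchel conjugate of $G$. Then $0\le f\le\frac12\|\cdot\|^2$, so $f$ is continuous. Let $J$ be the normalized duality mapping of $X^*$. By the sum rule for subdifferentials,
$$u\in\partial f(x)\iff x\in\partial G_0(u)+J(u). \tag{4.4}$$

We claim that $\partial G_0(a)=\{0\}$ for every $a\in A_\alpha$. Since $\langle a,z_n\rangle<c_n$ for all $n$, we have $G_0(a)=0$, and so $0\in\partial G_0(a)$. Let $x\in\partial G_0(a)$. If $v\in X^*$ vanishes on $\{z_n:n\ge k\}$, then $G_0(a+tv)=0$ for small $|t|$, and therefore $\langle v,x\rangle=0$. By the Hahn-Banach theorem, $x$ lies in the closed span of $\{z_n:n\ge k\}$ for every $k$. All its coordinates with respect to $\{z_n\}$ vanish, so $x=0$.

By the claim and (4.4), $0\in\partial f(0)$, and $u\in\partial f(x)\cap A_\alpha$ implies $\|x\|=\|u\|$. Hence $0$ is the only solution of $P$. By Lemma 2.7(i), every $\alpha$-approximating sequence converges strongly to $0$.

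Finally, fix $k$. The number $\langle u_k,z_n\rangle-c_n$ is positive for $n=k$, and by (4.3) its upper limit as $n\to\infty$ is at most $0$. So the supremum defining $G_0(u_k)$ is positive and is attained at some $n(k)$. It follows that $z_{n(k)}\in\partial G_0(u_k)$. For each fixed $n$,
$$\langle u_k,z_n\rangle-c_n\to-c_n<0\quad\text{as }k\to\infty,$$
and therefore $n(k)\to\infty$. Choose $x_k\in z_{n(k)}+J(u_k)$. Then $\|x_k\|\to\infty$ and $u_k\in\partial f(x_k)\cap\lambda_kA_\beta$. By Lemma 2.7(i), $\{x_k\}$ is $\beta$-approximating. □

**Theorem 4.4.** *Let $\alpha$ be a gauge of degree $p$ and let $\beta$ be a convex gauge of degree $q$. Then the following statements are equivalent:*

(i) *every strongly $\alpha$-well-posed monotone problem in $X$ is strongly $\beta$-well-posed;*

(ii) *every weakly $\alpha$-well-posed monotone problem in $X$ is weakly $\beta$-well-posed;*

(iii) *either $\alpha$ is essentially coercive, or $\beta^{1/q}\le C\alpha^{1/p}$ for some $C>0$.*

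*Statement* (iii) *implies* (i) *and* (ii) *also when $\beta$ is not convex.*

*Proof.* If $N_\beta\le CN_\alpha$, then (2.2) for $\beta$ and (2.3) for $\alpha$ show that every $\beta$-approximating sequence is $\alpha$-approximating. This gives (i) and (ii).

If $\alpha$ is essentially coercive, then by Lemma 2.7(i) an $\alpha$-well-posed problem satisfies the hypothesis of Proposition 4.2. By Lemma 2.7(ii), $\beta$-approximating sequences are Minty sequences. Again (i) and (ii) follow.

Suppose that (iii) fails. An inclusion $A_\beta\subset CA_\alpha$ would give $N_\beta=\sigma_\beta\le C\sigma_\alpha\le CN_\alpha$, so there is no such inclusion. The problem in Proposition 4.3 then violates both (i) and (ii). □

**Corollary 4.5.** *For an arbitrary gauge $\alpha$, the following statements are equivalent:*

(i) *$\alpha$ is essentially coercive;*

(ii) *a monotone problem is strongly (resp. weakly) $\alpha$-well-posed if and only if $\mathrm{IP}(T)$ is strongly (resp. weakly) well-posed;*

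(iii) *whenever a monotone problem is strongly (resp. weakly) LP $\alpha$-well-posed, $\mathrm{IP}(T)$ is strongly (resp. weakly) well-posed.*

*Proof.* Assume (i). Each of the two properties in (ii) implies the hypothesis of Proposition 4.2: the first by Lemma 2.7(i), the second because $A_\alpha$ is bounded. Each then implies the other by Lemma 2.7(ii). The implication (ii) $\Rightarrow$ (iii) is clear.

If (i) fails, take $\beta=\|\cdot\|^2$. No multiple of $A_\alpha$ contains the dual unit ball $A_\beta$, since that would give $\|\cdot\|\le C\sigma_\alpha$. The problem in Proposition 4.3 has $K=X$, so it is strongly LP $\alpha$-well-posed. Its unbounded sequence $\{x_k\}$ is approximating for $\mathrm{IP}(T)$, because $u_k\to0$. Hence (iii) fails. □

**Example 4.6.** In $\ell^2$, put $\alpha_I(z)=\sum_{i\in I}z_i^2$ for $I\subset\mathbf N$. By Theorem 4.4, $\alpha_I$-well-posedness implies $\alpha_J$-well-posedness if and only if $J\subset I$ or $\mathbf N\setminus I$ is finite. Thus removing finitely many coordinates from $\|z\|^2$ changes nothing, while adding a single coordinate to the zero gauge gives a strictly stronger notion.

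**Remark 4.7.** For monotone problems with a unique solution, Corollary 4.5 identifies all gauges that can play the role of $\frac12\|z\|^2$ in [3, Theorem 4.6]. In infinite dimensions the zero gauge is not among them. In fact [3, Theorem 4.4] needs an additional hypothesis, as $F(x)=(x_i/i)_{i\ge1}$, $\phi=0$, $K=X=\ell^2$ already shows.

The converse of the implication in Corollary 4.5(iii) fails for every $\alpha\ne0$ when $\dim X\ge2$. Indeed, in Proposition 3.1 we have $\langle v,z\rangle\ge g/2$ for all $v\in T(sz)$ with $s>0$, so $\mathrm{IP}(T)$ is strongly well-posed. Yet $z$, $g$ and $M$ can be chosen so that part (ii) applies to $\alpha$. Hence, in infinite dimensions, no gauge makes LP $\alpha$-well-posedness equivalent to well-posedness of the inclusion problem.

**Remark 4.8.** Convexity of $\beta$ cannot be omitted from the implication (ii) $\Rightarrow$ (iii) in Theorem 4.4. In $\ell^2$, let $\alpha=0$ and $\beta(z)=\max\{2z_1-\|z\|,0\}^2$, so that (iii) fails. Let $P$ be weakly $0$-well-posed with solution $0$, and let $\{x_n\}$ be $\beta$-approximating. To prove (ii), it suffices by Lemma 2.7 to exclude $\|x_n\|\to\infty$.

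In that case, (2.1) and the argument of Step 1 above show that $x_n/\|x_n\|\rightharpoonup0$. Then (2.2) at $y=0$ and the monotonicity of $F$ give $\limsup\phi(x_n)/\|x_n\|\le0$. Fix $k$, $y\in K\cap\operatorname{dom}\phi$ and $\Lambda>3\|x_k-y\|$, and put
$$y_n=y+\Lambda(x_n-y)/\|x_n\|.$$
For large $n$ we have $y_n\in K$ and $\beta(x_k-y_n)=0$. By concavity, $h_k(y)\le\liminf_nh_k(y_n)\le\epsilon_k$. So $\{x_k\}$ is $0$-approximating and hence bounded, a contradiction.

We do not have a necessary and sufficient condition in Theorem 4.4 for nonconvex $\beta$.

## 5. Conditions for Levitin-Polyak α-Well-Posedness

By Remark 4.7, well-posedness of the inclusion problem does not by itself give LP $\alpha$-well-posedness. In this section we show that a growth condition on $K$ does, provided that $\phi$ is continuous at the solution. We then treat linear complementarity problems.

**Theorem 5.1.** *Let $P$ be a monotone problem such that $\mathrm{IP}(T)$ is strongly (resp. weakly) well-posed with solution $x^*$, and let $\phi$ be continuous at $x^*$. Suppose that there are $r>1$ and $c,R>0$ such that*
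$$\langle v,y-x^*\rangle+\phi(y)-\phi(x^*)\ge c\|y-x^*\|^r \tag{5.1}$$
*whenever $y\in K$, $\|y-x^*\|\ge R$ and $v\in F(y)$. Then $P$ is strongly (resp. weakly) LP $\alpha$-well-posed for every gauge $\alpha$ of degree $p\le r$.*

*Proof.* We may assume that $x^*=0$ and $\phi(0)=0$. Below, $C$ denotes constants independent of $n$ and $y$. Choose $\rho>0$ such that $F$ and $\phi$ are bounded on $\rho B$. Since $\phi$ has a subgradient at $0$, we have $\phi\ge-C\|\cdot\|$. By monotonicity, there is $C_1$ such that
$$\langle u,x-b\rangle\ge-C_1(1+\|x\|),\qquad\forall (x,u)\in Gr(F),\ b\in\rho B.$$
Therefore, for $x\in\operatorname{dom}\phi$, $u\in F(x)$ and $b\in\rho B$,
$$\rho\|u\|\le\langle u,x\rangle+C_1(1+\|x\|),\qquad h_{x,u}(b)\ge-C(1+\|x\|). \tag{5.2}$$

Let $\{x_n\}$ be LP $\alpha$-approximating, with $w_n,u_n,\epsilon_n$ as in Definition 2.3. We take $n$ large and omit it from the notation. Put
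$$\tau=\max\{\|w\|^{1/2},\epsilon\},\qquad D=1+\|x\|,\qquad b=\frac{1-\tau}{\tau}w,\qquad\tilde x=(1-\tau)(x+w).$$
Then $\tau\to0$, $b\to0$ and $\tilde x=(1-\tau)x+\tau b\in K$. Moreover,
$$\|x-\tilde x\|\le C\tau D,\qquad h(\tilde x)\ge\tau h(b). \tag{5.3}$$

We claim that $\{x_n\}$ is bounded. Suppose that $D\to\infty$ along a subsequence. By concavity and (5.2),
$$h(b)\ge\tfrac12h(0)+\tfrac12h(2b)\ge\tfrac12h(0)-CD.$$
By (5.3), $h(b)\le C\tau^{p-1}D^p+1$. Hence $h(0)\le o(D^r)$.

Put $y=(x+w)/2\in K$ and take $v\in F(y)$. By (5.2), the numbers $U=\langle u,x\rangle+C_1D$ and $V=\langle v,y\rangle+C_1D$ satisfy $U\ge\rho\|u\|$ and $V\ge\rho\|v\|$. Since $x-y=y-w=(x-w)/2$, monotonicity gives
$$\langle v,y-w\rangle\le\tfrac12\langle u,x-w\rangle .$$
When $\|w\|\le\rho/3$, this implies $\frac23V-C_1D\le\frac23U$. Thus $\langle v,y\rangle\le\langle u,x\rangle+CD$. Also,
$$\phi(y)\le\tfrac12\phi(x)+\tfrac12\phi(w)\le\phi(x)+CD.$$
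Now (5.1) yields $c\|y\|^r\le h(0)+CD\le o(D^r)$. This is impossible since $\|y\|/D\to1/2$, and the claim follows.

By (5.2) and (5.3), we now have $h(\tilde x)\ge-C\tau$. Given $y\in K$, put
$$t=\frac{\sqrt\tau}{1+\|x-y\|},\qquad y_t=(1-t)\tilde x+ty\in K.$$
Then $\|x-y_t\|\le C\sqrt\tau$, so $t\,h(y)-C\tau\le h(y_t)\le C\tau^{p/2}+\tau$. Therefore
$$h(y)\le C\big(\tau^{1/2}+\tau^{(p-1)/2}\big)(1+\|x-y\|),\qquad\forall y\in K. \tag{5.4}$$

Let $v=v_1+v_2\in T(y)$, where $v_1\in F(y)$ and $v_2\in\partial(\phi+\delta_K)(y)$. We use in turn $\tilde x\in K$, concavity, and monotonicity together with (5.2):
$$\langle v,\tilde x-y\rangle\le-h_{y,v_1}(\tilde x)\le-(1-\tau)h_{y,v_1}(x)-\tau h_{y,v_1}(b)\le(1-\tau)h(y)+C\tau(1+\|y\|).$$
Since $\{x_n\}$ is bounded, this and (5.4) show that $\{\tilde x_n\}$ is a Minty sequence. By Proposition 4.2 with the gauge $\|\cdot\|^2$, it converges strongly (resp. weakly) to $0$. So does $\{x_n\}$, because $x_n-\tilde x_n\to0$. □

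The restriction $p\le r$ is sharp for every $r>1$.

**Example 5.2.** Let $X=\mathbf R^2$, $K=\mathbf R\times\{0\}$ and $F=0$. Define
$$\phi(s,\omega)=|s|^r(1+\omega)^{1-r}\quad\text{for }\omega>-1,$$
with $\phi(0,-1)=0$ and $\phi=+\infty$ elsewhere. This is the closed perspective of $|s|^r$, so it is convex and lower semicontinuous. We have $T(s,0)=\{r|s|^{r-1}\operatorname{sgn}s\}\times\mathbf R$, and all hypotheses of Theorem 5.1 hold.

Let $\alpha\ge c\|\cdot\|^p$ with $c>0$ and $p>r$. Put $\mu_n=(1+1/n)^{(1-r)/r}<1$ and $x_n=(s_n,1/n)$, where $s_n\ge n$ is so large that $s_n^r\le c(1-\mu_n)^ps_n^p$. For $y=(t,0)$ we have
$$h_n(y)=(\mu_ns_n)^r-|t|^r.$$
This is nonpositive if $|t|\ge\mu_ns_n$. Otherwise it is at most $s_n^r\le c|s_n-t|^p\le\alpha(x_n-y)$. So $\{x_n\}$ is an unbounded LP $\alpha$-approximating sequence.

Hence, for a gauge that vanishes only at the origin, this problem is LP $\alpha$-well-posed exactly when the degree of $\alpha$ is at most $r$.

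In the last result, inequalities and minima of vectors are taken componentwise.

**Theorem 5.3.** *Let $X=\mathbf R^k$, $K=\mathbf R^k_+$, $\phi=0$ and $F(x)=Qx+u_0$, where $Q$ is positive semidefinite but not necessarily symmetric. Let $\alpha$ be a gauge that vanishes only at the origin. Then $P$ is LP $\alpha$-well-posed if and only if it has a unique solution and*
$$d\ge0,\quad Qd\ge0,\quad\langle Qd,d\rangle=0\quad\Longrightarrow\quad Qd=0. \tag{5.5}$$

*Proof.* We have $c\|z\|^p\le\alpha(z)\le C\|z\|^p$ for some $c,C>0$.

Suppose that $d$ violates (5.5), and put $x_n=n^2d-n^{-1}Qd$. Then $\|x_n\|\to\infty$, $d(x_n,K)\to0$, and $F(x_n)-n^2Qd$ is bounded. For $y\ge0$ we have $\langle Qd,x_n-y\rangle\le-\|Qd\|^2/n$. Hence, for large $n$,
$$h_n(y)\le-n\|Qd\|^2+C\|x_n-y\|\le\alpha(x_n-y),\qquad\forall y\in K.$$
So $P$ is not LP $\alpha$-well-posed.

Conversely, assume uniqueness and (5.5). The space is a finite union of polyhedral cones on each of which $x\mapsto\min\{x,Qx\}$ is linear. By (5.5), the zeros of this map lie in $\ker Q$. Hoffman's theorem [10] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the residual. Applying it on each cone, as in [17], we obtain
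$$\|Qx\|\le C\|\min\{x,Qx\}\|,\qquad\forall x\in\mathbf R^k. \tag{5.6}$$

Let $\{x_n\}$ be LP $\alpha$-approximating, and put $\bar x_n=x_n+w_n\in K$ and $m_n=\min\{\bar x_n,u_n\}$. Since $Q\bar x_n-u_n$ is bounded, (5.6) gives $\|u_n\|\le C(1+\|m_n\|)$. Furthermore, $\langle u_n,m_n\rangle\ge\|m_n\|^2$, and $\bar x_n-tm_n\in K$ for $0\le t\le1$.

Suppose that $\|m_n\|\to\infty$ along a subsequence. At $y_n=\bar x_n-m_n/\|m_n\|$ we get
$$h_n(y_n)\ge\|m_n\|-C\|w_n\|(1+\|m_n\|)\to\infty,$$
while $\alpha(x_n-y_n)$ stays bounded. This is a contradiction, so $\{u_n\}$ is bounded.

It follows that, uniformly for $y\in K$,
$$\langle F(\bar x_n),\bar x_n-y\rangle=h_n(y)+\langle u_n,w_n\rangle+\langle Qw_n,\bar x_n-y\rangle\le C\|\bar x_n-y\|^p+o(1).$$
By Lemma 2.7(ii), $\{\bar x_n\}$ is a Minty sequence. In $\mathbf R^k$ the zero gauge is essentially coercive, and for it the hypothesis of Proposition 4.2 reduces to uniqueness. Hence $\{\bar x_n\}$, and with it $\{x_n\}$, converges to the solution. □

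**Remark 5.4.** Condition (5.5) holds whenever $Q$ is symmetric or positive definite. It fails for $F(s,t)=(1-t,\,1+s)$ on $\mathbf R^2_+$, which describes the optimality conditions of a linear program in one variable. This problem has the unique solution $0$. It is LP $0$-well-posed, as the test point $y=0$ shows, but it is not LP $\alpha$-well-posed for any gauge that vanishes only at the origin. So the finite-dimensional equivalence between unique solvability and LP well-posedness (see [11]) does not extend to these gauges, even for affine mappings.
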